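# Sparse Data Augmentation from Stale Imputations for Massive Data Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A data augmentation (DA) algorithm imputes a latent variable for each of $n$ observations in every iteration. Asynchronous and distributed DA imputes only a fraction of them and pays for the saving with slower mixing. We introduce sparse DA (SDA), which instead runs one E step at a fixed pilot value and corrects the resulting error exactly, using a few imputations drawn at the same stale value. For regression models with $p$ coefficients and a Gaussian P step, the P step of SDA is again Gaussian.

Suppose also that the posterior is log-concave, the latent variables have sub-exponential tails, and the pilot is a typical posterior draw. Let $\kappa$ bound the posterior covariance in coordinates standardized by the design and the prior, with $p,\kappa\le n$. After an $O(np^2)$ set-up, a stationary SDA chain needs $\tilde O(\kappa^2p)$ imputations and $\tilde O(\kappa^2p^2)$ operations per effective draw of any function with kurtosis $O(n^2)$. Here $\tilde O$ hides powers of $\log n$.

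For well-specified logistic and probit models with Gaussian covariates, bounded signal, a weak prior and $n\ge Cp$, the number $\kappa$ is bounded with high probability. An effective draw from the exact posterior then costs, up to logarithms, as much as a draw from a dense normal approximation.

## 1 Introduction

DA algorithms alternate an imputation (I) step, which draws latent variables given the parameter, with a prediction (P) step, which draws the parameter given the latent variables. The samplers of Albert and Chib (1993) for probit regression and Polson et al. (2013) for logistic regression are standard examples. Both have a Gaussian P step and need no step size. Both also visit all $n$ observations in every iteration.

Zhou, Khare and Srivastava (2021) address this cost with asynchronous and distributed DA (ADDA). Their manager process waits for an $r$-fraction of the workers and reuses old imputations for the rest. They prove geometric ergodicity in three models and observe that smaller $r$ gives cheaper iterations but slower mixing. This tradeoff is real. In probit regression with uniformly chosen workers, the number of imputations per effective draw is at least $n$ times a fraction of missing information, whatever the value of $r$ (Section 3.2).

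We show that a different augmentation removes the factor $n$. An observation that is not imputed contributes its *expected* complete-data log likelihood at a pilot value $\hat\theta$, in place of an old draw. A small random set of active observations corrects the error exactly. One Gaussian pseudo-observation for each active observation then makes the P step conjugate. The imputations for active observations are drawn at $\hat\theta$, so workers can produce them without knowing the current parameter.

Our main result, Theorem 2.3, covers regression models with a Gaussian P step, a log-concave posterior, sub-exponential latent variables and a typical pilot. At stationarity, an SDA iteration uses $O(\kappa p\log^4n)$ observations and $O(\kappa p^2\log^6n)$ operations on average. For functions with kurtosis $O(n^2)$, an effective draw takes $O(\kappa\log(p+1))$ iterations. The number $\kappa\le n$ bounds the standardized posterior covariance. In probit regression it need not exceed the relaxation time of the parent DA, and it is of constant order for the Gaussian designs of Theorem 3.3. The pilot and an $O(np^2)$ set-up are paid for once and are not included in these counts.

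The closest earlier method is Firefly Monte Carlo (Maclaurin and Adams, 2014; Bardenet et al., 2017). It replaces most likelihood terms by lower bounds and activates the others through binary variables, and we take this idea from it. Its parameter update is not conjugate, and its authors assess mixing empirically. Exact subsampling also underlies the Zig-Zag sampler (Bierkens et al., 2019) and the Metropolis–Hastings methods of Cornish et al. (2019), Zhang et al. (2020) and Prado et al. (2024). With control variates, such methods can have a cost per iteration that does not grow with $n$. They rely on remainder bounds that hold in every direction, which become loose as $p$ grows. Random-walk proposals also need order $p$ iterations per effective draw.

Lee and Zhang (2024) and Ascolani and Zanella (2025) give non-asymptotic mixing bounds for full-data DA, whose iterations cost at least order $np$ for dense designs. Chen et al. (2026) study high-accuracy sampling of general log-concave targets from stochastic queries. We know of no earlier exact sampler for logistic or probit regression with a proved cost of $\tilde O(p^2)$ per effective draw throughout the range $n\ge Cp$.

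Several other ingredients are borrowed. Our lower bound is the EM minorant, which for the Pólya-Gamma model is the Jaakkola–Jordan bound (Durante and Rigon, 2019). Raising inclusion probabilities by a constant to stabilize weights appears in Zhang et al. (2020). The use of leverage scores follows Spielman and Srivastava (2011), and our fast P step is the correction of Gilavert et al. (2015). The new ingredients are the representation (2), the positive deconvolution in Lemma 2.1, and the bound (10), which shows that the new augmentation has bounded missing information per observation on typical states.

Section 2 develops SDA and states the general theorems. Section 3 applies them to logistic and probit regression, and Section 4 discusses limitations. Proofs are in the Supplemental Document.

## 2 Sparse Data Augmentation (SDA)

### 2.1 The General Framework

Let the posterior be $\pi(\theta)\propto\pi_0(\theta)\prod_{i=1}^nL_i(\theta)$. Here $L_i(\theta)=\int c_i(\theta,z)\,dz$, and the complete-data likelihood $c_i$ is positive on a latent space that does not depend on $\theta$. The parent I step draws $z_i$ from $f_i(z\mid\theta)=c_i(\theta,z)/L_i(\theta)$. We call observation $i$ a *row*.

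Fix a pilot $\hat\theta$ and put $q_i=f_i(\cdot\mid\hat\theta)$. The E step, assumed finite, and its residual are

$$
Q_i(\theta)=E_{q_i}\log\frac{c_i(\theta,z)}{c_i(\hat\theta,z)},\qquad
\rho_i(\theta,z)=\log\frac{c_i(\theta,z)}{c_i(\hat\theta,z)}-Q_i(\theta). \tag{1}
$$

Let $g(x)=e^x-1-x\ge0$. For a rate $r_i\in(0,1/2]$, introduce a variable $\xi_i$ that is either empty, written $\varnothing$, or a latent value $z$. In the second case row $i$ is *active*. Define

$$
\nu_i=(1-r_i)\delta_\varnothing+r_iq_i,\qquad w_i(\theta,\varnothing)=1,\qquad w_i(\theta,z)=1+\frac{g(\rho_i(\theta,z))}{r_i}.
$$

Since $E_{q_i}\rho_i=0$, we have $\int w_i\,d\nu_i=E_{q_i}e^{\rho_i}$. Therefore

$$
\frac{L_i(\theta)}{L_i(\hat\theta)}=e^{Q_i(\theta)}\int w_i(\theta,\xi)\,\nu_i(d\xi). \tag{2}
$$

We use (2) for a set $\mathcal L$ of *light* rows. The remaining *heavy* rows $\mathcal H$ are stored on the manager and keep their original augmentation. The joint target is

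$$
\Pi\propto\pi_0(\theta)\,e^{\sum_{\mathcal L}Q_i(\theta)}\,d\theta\;\prod_{i\in\mathcal H}c_i(\theta,z_i)\,dz_i\;\prod_{i\in\mathcal L}w_i(\theta,\xi_i)\,\nu_i(d\xi_i). \tag{3}
$$

One SDA cycle has two steps.

**S-I step.** Independently for each light row, keep $\xi_i$ with probability $1-1/w_i(\theta,\xi_i)$, and otherwise replace it by a draw from $\nu_i$. For each heavy row, draw $z_i$ from $f_i(\cdot\mid\theta)$.

**S-P step.** Draw $\theta$ from its conditional distribution under $\Pi$.

**Theorem 2.1.** *For every pilot, partition and choice of rates, the $\theta$-marginal of $\Pi$ is $\pi$. The SDA chain leaves $\Pi$ invariant and converges to it in total variation from $\Pi$-almost every state.*

An inactive row has $w_i=1$, so it is visited only when its new draw from $\nu_i$ is nonempty. When the complete data form an exponential family, $\sum_{\mathcal L}Q_i$ is determined by one vector of expected sufficient statistics. The S-P step then involves only the active and heavy rows.

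The draws from $\nu_i$ do not depend on the state of the chain. Workers can generate them in advance, label them by iteration, and send the nonempty ones with their rows to the manager. The manager uses them in the labelled order. Delays can stall it if its buffer is empty, but they cannot change the law of the sequence of iterates.

### 2.2 Gaussian Parents and a Conjugate P Step

We call the parent *Gaussian* if $\theta\in\mathbb R^p$, the $z_i$ are real, the prior is normal with mean $\mu_0$ and precision $\Omega_0\succeq0$, and

$$
\log\frac{c_i(\theta,z)}{c_i(\hat\theta,z)}=\alpha_i(z)\psi_i-\tfrac12\omega_i(z)\psi_i^2,\qquad \psi_i=x_i^\top(\theta-\hat\theta),\quad \omega_i>0.
$$

We assume that $\pi$ is proper, every $x_i\ne0$, and $H=\Omega_0+X^\top X\succ0$. Let $\bar\alpha_i,\bar\omega_i$ be the means under $q_i$. With $a_i=\omega_i-\bar\omega_i$ and $b_i=\alpha_i-\bar\alpha_i$, the residual is $\rho_i=b_i\psi_i-a_i\psi_i^2/2$.

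The weights $w_i$ are not Gaussian in $\theta$. The next lemma shows that they are positive mixtures of Gaussians.

**Lemma 2.1.** *Let $a,b\in\mathbb R$, $r\in(0,1]$ and $\rho(u)=bu-au^2/2$. Put $\tau=r/(1+a^2+b^2)$, $s=1-a\tau$, and*

$$
G(u)=r+s^{-1/2}\exp\Big\{\frac{\rho(u)-\tau b^2/2}{s}\Big\}-1-\rho(u)-\frac{a\tau}{2}.
$$

*Then $G\ge r/8$, and for every $\psi\in\mathbb R$,*

$$
\int G(u)\,N(u;\psi,\tau)\,du=r+g(\rho(\psi)). \tag{4}
$$

For an active row, let $\tau_i,G_i$ correspond to $(a_i,b_i,r_i)$. We extend $\Pi$ by a pseudo-observation $u_i$ with conditional density proportional to $G_i(u)N(u;\psi_i,\tau_i)$. We also add $v\sim N(\theta,H^{-1})$, which keeps the P step well conditioned. Write $\Xi$ for all the augmented variables.

From here to the end of this subsection, we change coordinates so that $\hat\theta=0$ and $H=I_p$. Given $\Xi$, the parameter is $N(A^{-1}d,A^{-1})$, where

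$$
A=A_0+\sum_{\mathcal H}\omega_ix_ix_i^\top+\sum_{\text{active}}\frac{x_ix_i^\top}{\tau_i},\qquad
d=d_0+v+\sum_{\mathcal H}\alpha_ix_i+\sum_{\text{active}}\frac{u_ix_i}{\tau_i}, \tag{5}
$$

with $A_0=I_p+\Omega_0+\sum_{\mathcal L}\bar\omega_ix_ix_i^\top$ and $d_0=\Omega_0\mu_0+\sum_{\mathcal L}\bar\alpha_ix_i$. For $p\le n$, the change of coordinates and the computation of $A_0$, $d_0$ and a square root of $A_0$ cost $O(np^2)$.

As in ADDA, we allow a full pass with a small probability $\epsilon$.

**Algorithm 1 (SDA for a Gaussian parent).**

1. **(S-I step)** With probability $1-\epsilon$, perform the S-I step of Section 2.1. With probability $\epsilon$, instead move $\theta$ by one parent iteration and draw all $\xi_i$ and heavy $z_i$ from their conditional laws given the new $\theta$. In either case, draw $v$ and the $u_i$ of the active rows afresh.
2. **(S-P step)** Draw $\theta$ from $N(A^{-1}d,A^{-1})$.

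The following *fast S-P step* avoids factorizing $A$. Fix $\Lambda>0$ and an integer $J\ge1$. Draw $\zeta\sim N(0,A)$ as a sum of independent normal vectors, one for each term of $A$ in (5). Set

$$
\eta=A\theta+d+\zeta,\qquad \theta^*=\Lambda^{-1}\sum_{j=0}^{J-1}(I_p-A/\Lambda)^j\eta-\theta,
$$

and accept $\theta^*$ with probability

$$
\min\big[1,\ \exp\{(\theta^*-\theta)^\top(\eta-A\theta^*-A\theta)\}\big]. \tag{6}
$$

**Theorem 2.2.** *For every Gaussian parent and every choice of pilot, partition, rates, $\epsilon$, $\Lambda$ and $J$, Algorithm 1 with either S-P step leaves the extended $\Pi$ invariant. Its $\theta$-marginal is $\pi$.*

### 2.3 Convergence Rate and Cost

Exactness needs no further conditions, but efficiency does. Let $\ell=\log n$, and let $h_i=x_i^\top H^{-1}x_i$ be the leverage of row $i$. Then $\sum_ih_i\le p$.

**Assumption 2.1.** We have $n\ge3$ and $p\le n$, and the following hold for some $K\ge1$ and $\kappa\in[1,n]$.

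- **(a)** For each $i$ and $\theta$, let $z\sim f_i(\cdot\mid\theta)$ and $S_i=\alpha_i(z)-\omega_i(z)\psi_i$. Then $Ee^{\omega_i(z)/K}\le2$ and $Ee^{|S_i-ES_i|/K}\le2$.
- **(b)** The posterior is log-concave, with mean $m$ and covariance $\Sigma\preceq\kappa H^{-1}$.
- **(c)** The pilot satisfies $(\hat\theta-m)^\top H(\hat\theta-m)\le n^3$ and $|x_i^\top(\hat\theta-m)|\le3\ell\sqrt{\kappa h_i}$ for every $i$.

Under (b), a draw $\hat\theta\sim\pi$ satisfies (c) with probability at least $1-2/n$. This follows from Markov's inequality and fact (F1) in Section A.3. The last state of a converged run of the parent is therefore a suitable pilot.

For a constant $M$, set

$$
r_i=M\kappa h_i\ell^4,\qquad \mathcal L=\{i:r_i\le1/2\},\qquad \Lambda=M\ell,\qquad J=\lceil M^2\ell^2\rceil. \tag{7}
$$

We charge unit cost for an arithmetic operation, an evaluation of a standard special function, and a draw from or a mean of an explicitly given univariate law. For a function $\varphi$ of $\theta$, write $\bar\varphi=\varphi-E_\pi\varphi$. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of functions are taken under $\Pi$.

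**Theorem 2.3.** *Consider a Gaussian parent satisfying Assumption 2.1. There is $M_0=M_0(K)$ such that the following holds for $M\ge M_0$, with $C$ depending only on $K$ and $M$. Let $P$ be the transition operator of Algorithm 1 with the fast S-P step, the choices (7), and $0\le\epsilon\le1/n$. There is a number $1\le T\le C\kappa\log(p+1)$ with these properties.*

**(a)** *At stationarity, an iteration uses on average at most $C\kappa p\ell^4$ rows and imputations, and at most $C\kappa p^2\ell^6$ operations.*

**(b)** *For every $\varphi\in L^4(\pi)$ and $t\ge1$,*

$$
\|P^t\bar\varphi\|_2\le e^{-(t-1)/T}\|\bar\varphi\|_2+Cn^{-4}\|\bar\varphi\|_4.
$$

**(c)** *If $\epsilon=1/n$, the chain is geometrically ergodic in $L^2(\Pi)$, and its stationary averages satisfy a central limit theorem for every $\varphi\in L^2(\pi)$. For $\varphi\in L^4(\pi)$, the asymptotic variance obeys*

$$
\sigma^2(\varphi)\le C\kappa\log(p+1)\operatorname{Var}_\pi(\varphi)+Cn^{-1}\|\bar\varphi\|_4^2.
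$$

The number of iterations per effective draw is $\sigma^2(\varphi)/\operatorname{Var}_\pi(\varphi)$. By (c), it is $O(\kappa\log(p+1))$ when $\varphi$ has kurtosis $O(n^2)$. This includes linear functions and indicators of events with probability in $[1/n,1-1/n]$. Multiplying by the bounds in (a) gives the costs in the abstract.

Part (b) also covers warm starts. Suppose the initial $\theta$ has density at most $W\pi$ and $\Xi$ is drawn from its conditional law. By Cauchy–Schwarz, the law of $\theta^{(t)}$ is within $\sqrt W(e^{-(t-1)/T}+Cn^{-4})$ of $\pi$ in total variation.

The factor $p$ in the number of imputations cannot be removed by methods that rely on one E step and nearby imputations.

**Proposition 2.1.** *Fix $X$ of full column rank, with $n\ge3$. Consider an estimator that sees the model only through $X$, the prior, the pilot, the functions $Q_i$, and at most $N\ge1$ imputations, drawn adaptively at values with $|\psi_i|\le1$. For some Gaussian parent satisfying Assumption 2.1 with $K=\kappa=2$, its mean squared error for the posterior mean of $\varphi=\theta^\top H\theta$ is at least $c(p/N)\operatorname{Var}_\pi(\varphi)$. Here $c>0$ is universal.*

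## 3 Applications

### 3.1 SDA for Bayesian Logistic Regression

Let $y_i\in\{0,1\}$ have success probability $1/(1+e^{-x_i^\top\theta})$. The parent of Polson et al. (2013) draws $z_i\sim\mathrm{PG}(1,|x_i^\top\theta|)$. It is Gaussian, with

$$
\omega_i(z)=z,\qquad \alpha_i(z)=y_i-\tfrac12-z\,x_i^\top\hat\theta,\qquad \bar\omega_i=\frac{\tanh(x_i^\top\hat\theta/2)}{2x_i^\top\hat\theta}.
$$

**Theorem 3.1.** *For every design and response vector with a proper posterior, the Pólya-Gamma parent satisfies Assumption 2.1(a) with $K=2$, and $\pi$ is log-concave.*

To apply Theorem 2.3 with $n\ge\max(3,p)$, one therefore needs only a bound $\kappa\in[1,n]$ on $\lambda_{\max}(H\Sigma)$ and a typical pilot.

### 3.2 SDA for Bayesian Probit Regression

The parent of Albert and Chib (1993) draws $z_i$ from $N(x_i^\top\theta,1)$, truncated to the half-line determined by $y_i$. It is Gaussian, with $\omega_i=1$ and $\alpha_i(z)=z-x_i^\top\hat\theta$. Let $\gamma$ be the spectral gap of its $\theta$-chain.

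**Theorem 3.2.** *For every design and response vector with a proper posterior, the Albert–Chib parent satisfies Assumption 2.1(a) with $K=2$, and $\pi$ is log-concave. Moreover, $1\le\lambda_{\max}(H\Sigma)\le1/\gamma$.*

If $\gamma\ge1/n$, we may thus take $\kappa=1/\gamma$ in Theorem 2.3. Its bound on iterations per effective draw then exceeds the relaxation time of the parent by a factor $O(\log(p+1))$, while each iteration uses $\tilde O(p/\gamma)$ rows.

For comparison, run ADDA with a refreshed set that is drawn independently of the state and contains each worker with probability $\bar r$. Let $\varphi$ be linear and put $F=E(\bar\varphi\mid z)$. Then $F$ is a sum of functions of single $z_i$. Its Dirichlet form for the reversible $z$-chain $\mathsf K$ is therefore $\bar rE\operatorname{Var}(F\mid\theta)\le\bar r\operatorname{Var}F$. By Jensen's inequality for the spectral measure of $F$,

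$$
\sigma^2_{\rm ADDA}(\varphi)=\operatorname{Var}\varphi+2\sum_{t\ge0}\langle F,\mathsf K^tF\rangle\ge2\operatorname{Var}F/\bar r.
$$

ADDA thus needs at least $2n\operatorname{Var}F/\operatorname{Var}\varphi$ imputations per effective draw, for every $\bar r$. The ratio $\operatorname{Var}F/\operatorname{Var}\varphi$ is the fraction of missing information for $\varphi$.

### 3.3 SDA for Random Designs

**Theorem 3.3.** *Let $x_1,\dots,x_n$ be independent $N(0,I_p)$ vectors. Generate the responses from the fitted logistic or probit model with $\|\theta_0\|\le R$, and take $\mu_0=0$ and $0\preceq\Omega_0\preceq pI_p$. There are $C_R,c_R>0$ such that, if $n\ge C_Rp$, then with probability at least $1-C_Re^{-c_Rn}$ the posterior is proper and $\Sigma\preceq C_RH^{-1}$.*

*On this event, take a pilot satisfying Assumption 2.1(c) with $\kappa=C_R$, and take $\epsilon=1/n$. The stationary chain of Theorem 2.3 then needs $O(p\log^5n)$ imputations and $O(p^2\log^7n)$ operations per effective draw of any function with kurtosis $O(n^2)$.*

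A draw from a normal approximation with a precomputed dense Cholesky factor costs order $p^2$. Theorem 3.3 matches this up to logarithms without assuming that the approximation is accurate.

## 4 Discussion

The constant $M_0$ and the powers of $\log n$ come from union bounds and are far from optimized. With the choices (7), the saving appears only when $n/p$ is very large. Smaller rates remain exact by Theorem 2.2, but we have not tested them numerically. Theorem 2.3 also does not give a spectral gap of order $1/T$. Very rare states may persist for a long time, and the $L^4$ terms account for them.

SDA does not repair a slowly mixing parent. With severely imbalanced responses (Johndrow et al., 2019), $\kappa$ can be so large that most rows are heavy.

Theorem 2.1 applies beyond regression, for instance to mixed-effects models with unknown variance components. There the S-P step is not conjugate and the posterior need not be log-concave. Our cost bounds do not cover those models or the Bayesian lasso. An analogue of Lemma 2.1 for normal–Wishart families would be a natural next step.

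## A Supplemental Document

### A.1 Proof of Theorem 2.1

Integrating (3) and using (2) gives the marginal $\pi$. Given $\theta$, the rows are independent, and $\xi_i$ has law $\mu_i=w_i\nu_i/Z_i$ with $Z_i=\int w_i\,d\nu_i\ge1$. If $\xi\sim\mu_i$ and $\xi'$ is its update, their joint law is

$$
Z_i^{-1}\big\{(w_i(\theta,\xi)-1)\,\nu_i(d\xi)\,\delta_\xi(d\xi')+\nu_i(d\xi)\,\nu_i(d\xi')\big\}. \tag{8}
$$

This measure is symmetric, and its quadratic form is nonnegative. The update is therefore reversible and positive semidefinite. The other updates are Gibbs steps, so $\Pi$ is invariant.

From any state, all light rows are replaced with positive probability. On that event, the next state has a law equivalent to $\Pi$. The chain is thus $\Pi$-irreducible and aperiodic, and Theorem 1 of Tierney (1994) gives convergence from almost every state. ∎

### A.2 Proofs of Lemma 2.1 and Theorem 2.2

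Since $|a|\tau\le r/2$, we have $s\ge1/2$. Let $U\sim N(\psi,\tau)$. Completing the square and using $1+a\tau/s=1/s$ gives

$$
Ee^{\rho(U)/s}=s^{1/2}\exp\{\rho(\psi)+\tau b^2/(2s)\}.
$$

Also $E\rho(U)=\rho(\psi)-a\tau/2$. These two identities give (4).

For positivity, put $y=\{\rho(u)-\tau b^2/2\}/s-\frac12\log s$. Then

$$
G(u)=r-\frac{\tau b^2}{2}+(e^y-sy)-1-\frac s2\log s+\frac{s-1}{2}.
$$

We have $e^y-sy\ge s-s\log s$ and $s\log s-s+1\le(s-1)^2\le r^2/4$. Hence

$$
G(u)\ge r-\frac{\tau b^2}{2}-\frac32(s\log s-s+1)\ge r-\frac r2-\frac{3r^2}{8}\ge\frac r8.
$$

This proves the lemma.

By (4), an active row contributes the factor $q_i(dz)\,G_i(u)N(u;\psi_i,\tau_i)\,du$ to the extended target. Neither $G_i$ nor $\tau_i$ depends on $\theta$, which gives (5). Both branches of the S-I step preserve (3) and then draw $(u,v)$ from its conditional law. The ordinary S-P step is a Gibbs step.

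In the fast step, $\eta\mid\theta,\Xi\sim N(A\theta+d,A)$. The density of $\theta$ given $(\eta,\Xi)$ is therefore proportional to $\exp(-\theta^\top A\theta+\eta^\top\theta)$. For fixed $\eta$, the map $\theta\mapsto\theta^*$ is a volume-preserving involution, and (6) is its Metropolis acceptance probability. ∎

### A.3 Preliminary Results

We use three published facts.

- **(F1)** If a real random variable $Y$ is log-concave with variance at most $\sigma^2$, then $\Pr(|Y-EY|>s\sigma)\le e^{1-s}$ (Lovász and Vempala, 2007).
- **(F2)** A log-concave law on $\mathbb R^p$ with covariance at most $\kappa I_p$ satisfies $\operatorname{Var}\varphi\le C\kappa\log(p+1)E\|\nabla\varphi\|^2$ for Lipschitz $\varphi$, with $C$ universal (Klartag, 2023).
- **(F3)** For independent random matrices $0\preceq W_i\preceq I_p$ with $\sum_iEW_i\preceq cI_p$, we have $\Pr\{\lambda_{\max}(\sum_iW_i)\ge s\}\le p\,e^{(e-1)c-s}$ (Tropp, 2012).

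The next lemma is a consequence of the Cramér–Rao inequality. For $\Xi\mid\theta\sim N(\theta,I_p/j)$, it gives the spectral gap bound for the proximal sampler in Chen et al. (2022).

**Lemma A.1.** *Let $\theta$ take values in an open convex set and have Poincaré constant $c_P$. Suppose the density of $\Xi$ given $\theta$ can be differentiated under the integral sign and has Fisher information at most $jI_p$. Then every bounded $F(\Xi)$ satisfies*

$$
\operatorname{Var}F\le(1+jc_P)\,E\operatorname{Var}(F\mid\theta).
$$

*Proof.* The gradient of $E(F\mid\theta)$ is the conditional covariance of $F$ and the score. Its squared norm is at most $j\operatorname{Var}(F\mid\theta)$. Hence $\operatorname{Var}E(F\mid\theta)\le jc_PE\operatorname{Var}(F\mid\theta)$. Add $E\operatorname{Var}(F\mid\theta)$ to both sides. ∎

### A.4 Proof of Theorem 2.3

We use coordinates with $\hat\theta=0$ and $H=I_p$. Then $\|x_i\|^2=h_i$, $\sum_ix_ix_i^\top\preceq I_p$ and $\Omega_0\preceq I_p$. Constants $C_K$ depend only on $K$.

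**Step 1: Typical states.** For a light row, let $Y_i=(|a_i|+|b_i|)/(4K)$. Assumption 2.1(a) at the pilot gives $\bar\omega_i\le K\log2$. Using $|a_i|\le\omega_i+\bar\omega_i$ and Cauchy–Schwarz, we get $E_{q_i}e^{Y_i}\le2$. In particular, $E_{q_i}(1+a_i^2+b_i^2)\le C_K$.

Call $\xi_i$ *good* if it is empty or $Y_i\le42\ell$. Define the open convex set

$$
\Theta_0=\{\theta:|\psi_i|<25\ell\sqrt{\kappa h_i}\text{ for all }i\}.
$$

By (F1) and Assumption 2.1(b,c), $\pi(\Theta_0^c)\le en^{-21}\le n^{-20}$.

Take $M$ large enough that $25/\sqrt M\le1/(168K)$. For $\theta\in\Theta_0$ and $i$ light, we then have $|\psi_i|\le\sqrt{r_i}/(168K\ell)\le1$, and so

$$
|\rho_i|\le(|a_i|+|b_i|)|\psi_i|\le\frac{Y_i\sqrt{r_i}}{42\ell}\le\frac{Y_i}{2}.
$$

Since $g(x)\le x^2$ on $[-1,1]$, a good active row satisfies

$$
|\rho_i|\le\sqrt{r_i},\qquad g(\rho_i)\le r_i,\qquad w_i\le2. \tag{9}
$$

Also $r_i+g(x)\le e^{|x|}$. Thus, for $\theta\in\Theta_0$,

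$$
\mu_i(\text{not good})\le E_{q_i}\big[e^{Y_i/2};\,Y_i>42\ell\big]\le2n^{-21}.
$$

Let $\mathcal G$ be the event that $\theta\in\Theta_0$ and all $\xi_i$ are good. Then $\delta:=\Pi(\mathcal G^c)\le3n^{-20}$. A star will denote conditioning on $\mathcal G$. Under $\Pi^*$, the rows and $v$ remain independent given $\theta$.

**Step 2: Missing information.** Under $\Pi^*$, the conditional law of a light row is proportional to

$$
(1-r_i)\delta_\varnothing+1\{z\text{ good}\}\,q_i(dz)\,G_i(u)N(u;\psi_i,\tau_i)\,du.
$$

This measure has mass at least $1/2$. Its logarithmic derivative in $\psi_i$ is $0$ at $\varnothing$ and $(u-\psi_i)/\tau_i$ elsewhere. The Fisher information for $\psi_i$ is the variance of this derivative.

Drop the index $i$ and differentiate (4) twice. For good $z$ and $\theta\in\Theta_0$, (9) gives

$$
\int G(u)N(u;\psi,\tau)\frac{(u-\psi)^2}{\tau^2}\,du
=\frac{r+g(\rho)}{\tau}+e^{\rho}(b-a\psi)^2-a(e^\rho-1)\le9(1+a^2+b^2). \tag{10}
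$$

The information of a light row is therefore at most $18E_{q_i}(1+a_i^2+b_i^2)\le C_K$, however small $r_i$ is. A heavy row has information $\operatorname{Var}S_i\le2K^2$, and $v$ has information $I_p$. The total information for $\theta$ is at most $C_KI_p$.

Differentiation under the integral is valid for light rows because $a_i,b_i$ and $1/\tau_i$ are bounded on the good set and the integrands have Gaussian tails. For heavy rows, it follows from the exponential moments in Assumption 2.1(a).

The restriction of $\pi$ to $\Theta_0$ is log-concave with covariance at most $2\kappa I_p$, so (F2) applies to it. The $\theta$-marginal of $\Pi^*$ reweights this restriction by $\prod_i\mu_i(\text{good})\in[1/2,1]$, which at most doubles the Poincaré constant. Lemma A.1 now gives, for bounded $F(\Xi)$,

$$
\operatorname{Var}^*F\le C_K\kappa\log(p+1)\,E^*\operatorname{Var}^*(F\mid\theta). \tag{11}
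$$

**Step 3: A weak Poincaré inequality.** We derive an inequality of the type used by Andrieu et al. (2022). Let $\mathsf I$ be the operator of the S-I step without the full pass. For fixed $\theta$, it is a product of row kernels and the fresh draw of $v$. By (8), it is self-adjoint and positive semidefinite. Redrawing $u_i$ preserves these properties, because it composes the row kernel with a conditional expectation on both sides.

Fix $\theta\in\Theta_0$. Let $\nu_i^*$ and $\mu_i^*$ be $\nu_i$ and $\mu_i$ conditioned on being good. Consider the row kernel with $\nu_i^*$ in place of $\nu_i$. It is reversible for $\mu_i^*$. By (9), each of its transitions dominates $\nu_i^*/2\ge\mu_i^*/4$. Its norm on centered functions, with $u_i$ included, is therefore at most $3/4$. The heavy rows and $v$ are redrawn exactly. The tensor product of all these kernels thus has norm at most $3/4$ on centered functions, and its Dirichlet form is at least $\operatorname{Var}^*(F\mid\theta)/4$.

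The measure (8) dominates $\nu_i(\text{good})\mu_i(\text{good})$ times its starred version. Moreover, $\prod_i\nu_i(\text{good})\ge1-2n^{-41}\ge1/2$. Multiply these dominations over the rows, integrate $\{F(\Xi)-F(\Xi')\}^2/2$, and then integrate over $\theta\in\Theta_0$. This gives

$$
\langle F,F-\mathsf IF\rangle\ge\tfrac18\,\Pi(\mathcal G)\,E^*\operatorname{Var}^*(F\mid\theta). \tag{12}
$$

Let $\mathsf R$ be the operator of the full pass. It is conditional expectation given $\theta$, followed by the parent's $\theta$-operator, so it is a positive self-adjoint contraction. Put

$$
\mathsf I_\epsilon=(1-\epsilon)\mathsf I+\epsilon\mathsf R,\qquad \mathsf B=E(\,\cdot\mid\Xi),\qquad \mathsf S=\mathsf B\,\mathsf I_\epsilon\,\mathsf B.
$$

Then $\langle F,F-\mathsf SF\rangle\ge\frac12\langle F,F-\mathsf IF\rangle$. With $\operatorname{osc}F=\sup F-\inf F$, we also have

$$
\operatorname{Var}F\le E(F-E^*F)^2\le\Pi(\mathcal G)\operatorname{Var}^*F+\delta(\operatorname{osc}F)^2.
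$$

Combining this with (11) and (12) gives

$$
\operatorname{Var}F\le\tfrac T2\langle F,F-\mathsf SF\rangle+\delta(\operatorname{osc}F)^2,\qquad T=C_K\kappa\log(p+1)\ge2.
$$

Since $\mathsf S$ is a positive contraction, $\|F\|_2^2-\|\mathsf SF\|_2^2\ge\langle F,F-\mathsf SF\rangle$. It also does not increase oscillation. Iterating, we get for centered $F$

$$
\|\mathsf S^tF\|_2^2\le e^{-2t/T}\|F\|_2^2+\delta(\operatorname{osc}F)^2.
$$

The chain with the ordinary S-P step has operator $P_0=\mathsf I_\epsilon\mathsf B$, and $P_0^t=\mathsf I_\epsilon\mathsf S^{t-1}\mathsf B$. Hence every bounded $\varphi$ satisfies

$$
\|P_0^t\bar\varphi\|_2\le e^{-(t-1)/T}\|\bar\varphi\|_2+\sqrt\delta\operatorname{osc}\varphi. \tag{13}
$$

**Step 4: The fast S-P step.** Always $A\succeq I_p$, and $A_0\preceq(2+K)I_p$. Under $\Pi$, all heavy rows have $\omega_i\le21K\ell$ except with probability $2n^{-20}$.

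Given $\theta\in\Theta_0$, the matrices $W_i=1\{i\text{ active and good}\}\,x_ix_i^\top/\tau_i$ are independent. By (7) and (9),

$$
\|W_i\|\le\frac{1+(168K\ell)^2}{M\kappa\ell^4}\le1,\qquad
E(W_i\mid\theta)\preceq2E_{q_i}(1+a_i^2+b_i^2)\,x_ix_i^\top.
$$

By (F3), $\sum_iW_i\preceq(21\ell+C_K)I_p$ except with probability $n^{-20}$. For $M$ large in terms of $K$, it follows that $A\preceq\Lambda I_p$ outside an event of $\Pi$-probability at most $6n^{-20}$.

Suppose $A\preceq\Lambda I_p$, and put $D=(I_p-A/\Lambda)^J$ and $\mu=A^{-1}d$. Then $0\preceq D\preceq n^{-M}I_p$, and

$$
\theta^*\mid\theta,\Xi\sim N\big(\mu-D(\theta+\mu),\ (I_p-D)^2A^{-1}\big),\qquad \eta-A\theta^*-A\theta=D\eta.
$$

By Pinsker's inequality, this proposal is within $Cn^{-M}(\sqrt p+\sqrt\Lambda\|\theta+\mu\|)$ of $N(\mu,A^{-1})$ in total variation. By (6), it is rejected with probability at most

$$
n^{-M}\|\eta\|\,\|\theta^*-\theta\|\le n^{-M}\|\eta\|(\|\eta\|+2\|\theta\|).
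$$

Under $\Pi$, we have $\mu=E(\theta\mid\Xi)$. Assumption 2.1(b,c) therefore gives $E\|\mu\|^2\le E\|\theta\|^2\le2n^3$. Since $\eta=A(\theta+\mu)+\zeta$, both errors have expectation at most $C\Lambda^2n^{3-M}$ on the event $A\preceq\Lambda I_p$.

Take $M\ge25$. Because $\mathsf I_\epsilon$ preserves $\Pi$,

$$
\int\|P(x,\cdot)-P_0(x,\cdot)\|_{\rm TV}\,\Pi(dx)\le Cn^{-20}.
$$

Both kernels preserve $\Pi$, so telescoping bounds the corresponding distance after $t$ steps by $Ctn^{-20}$. Consequently,

$$
\|P^t\varphi-P_0^t\varphi\|_2\le C\sqrt t\,n^{-10}\operatorname{osc}\varphi. \tag{14}
$$

**Step 5: Parts (b) and (c).** Suppose $\varphi$ is centered and $\|\varphi\|_4=1$. Clip it at $\pm n^4$ to obtain $\varphi_1$. Then $\|\varphi-\varphi_1\|_2\le n^{-4}$ and $\|\bar\varphi_1\|_2\le\|\varphi\|_2$. Applying (13) and (14) to $\varphi_1$ yields

$$
\|P^t\varphi\|_2\le e^{-(t-1)/T}\|\varphi\|_2+C\sqrt t\,n^{-6}+n^{-4}.
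$$

Since $T\le Cn\ell$, this proves (b) for $t\le t_1=1+\lceil4T\ell\rceil$. For larger $t$, use $\|P^t\varphi\|_2\le\|P^{t_1}\varphi\|_2\le Cn^{-4}$.

The parent augmentation has Fisher information at most $2K^2I_p$. Apply Lemma A.1 and (F2) to it. If the constant in $T$ is large enough, the squared maximal correlation between $\theta$ and $z$ is at most $1-1/T$. This is the norm of the parent's $\theta$-operator on centered functions (Liu et al., 1994), and hence that of $\mathsf R$.

The fast S-P step is a contraction in $L^2(\Pi)$. For $\epsilon=1/n$, the norm of $P$ on centered functions is therefore at most $1-1/(nT)$. This gives geometric ergodicity in $L^2$. It also makes the Poisson equation solvable in $L^2$, which implies the central limit theorem (Gordin and Lifšic, 1978), with

$$
\sigma^2(\varphi)=\|\bar\varphi\|_2^2+2\sum_{t\ge1}\langle\bar\varphi,P^t\bar\varphi\rangle.
$$

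Let $t_2=\lceil nT\log(n^2T)\rceil\le Cn^3$. By (b), the terms with $t\le t_2$ sum to at most $(T+1)\|\bar\varphi\|_2^2+Cn^{-1}\|\bar\varphi\|_4^2$. The remaining terms sum to at most $nTe^{-t_2/(nT)}\|\bar\varphi\|_2^2\le\|\bar\varphi\|_2^2/n$. This proves (c).

**Step 6: Part (a).** With $r_i$ given by (7) for every row, $\sum_ir_i\le M\kappa p\ell^4$ and $|\mathcal H|\le2\sum_ir_i$. By Step 1, a light row is active with probability at most $2r_i+3n^{-20}$. The expected number of nonempty fresh draws is $\sum_{\mathcal L}r_i$. The iterations at which they occur can be generated by geometric gaps and a priority queue, at cost $O(\ell)$ each.

An iteration without a full pass thus handles $N_1$ rows, where $EN_1\le C\kappa p\ell^4$. Its S-I step costs $O\{(N_1+1)(p+\ell)\}$. Drawing $\zeta$, multiplying a vector by $A$, and returning to the original coordinates each cost $O(p^2+N_1p)$. There are $O(J)=O(\ell^2)$ such operations.

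A full pass uses $O(n)$ imputations and $O(np^2)$ operations, and has probability at most $1/n$. Adding these expected costs proves (a). ∎

### A.5 Proof of Proposition 2.1

Take a flat prior, $\hat\theta=0$, and

$$
c_i(\theta,z)=\exp\{z\psi_i-\psi_i^2/2-z^2/(2\lambda)\},\qquad\lambda\in[1/4,1/2].
$$

Then $f_i(\cdot\mid\theta)=N(\lambda\psi_i,\lambda)$ and $\pi=N(0,H^{-1}/(1-\lambda))$. Assumption 2.1 holds with $K=\kappa=2$. The E step $Q_i=-\psi_i^2/2$ does not depend on $\lambda$, while $E_\pi\varphi=p/(1-\lambda)$ and $\operatorname{Var}_\pi\varphi\le8p$.

Compare $\lambda=1/2$ with $\lambda'=1/2-c_0/\sqrt N$. An imputation with $|\psi_i|\le1$ contributes at most $Cc_0^2/N$ to the Kullback–Leibler divergence. For small $c_0$, the chain rule and Pinsker's inequality put the laws of the two transcripts within $1/2$ in total variation. The two posterior means differ by at least $c_0p/\sqrt N$. Le Cam's two-point bound then gives mean squared error at least $c_0^2p^2/(16N)$ under one of the models. ∎

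### A.6 Proofs of Theorems 3.1 and 3.2

In both models, the second derivative of $-\log L_i$ in the linear predictor lies in $(0,1]$, so $\pi$ is log-concave. We use the following observation: if $Ee^{\pm Y}\le e^{1/2}$, then $Ee^{|Y|/2}\le(2e^{1/2})^{1/2}\le2$.

*Logistic regression.* Write $c=x_i^\top\theta$. A $\mathrm{PG}(1,|c|)$ variable has the form $z=\sum_{k\ge1}E_k/d_k$, with independent standard exponentials $E_k$ and $d_k=2\pi^2(k-\frac12)^2+c^2/2$ (Polson et al., 2013). Since $\sum_k1/d_k\le1/4$, we have $Ee^z\le4/3$.

Next, $|c|/d_k\le1/\{2\pi(k-\frac12)\}$. These numbers are below $1/2$, and their squares sum to at most $1/8$. The bound $Ee^{s(E_k-1)}\le e^{s^2}$ for $|s|\le1/2$ gives $Ee^{\pm c(z-Ez)}\le e^{1/8}$. As $S_i-ES_i=-c(z-Ez)$, Assumption 2.1(a) holds with $K=2$.

*Probit regression.* Here $\omega_i=1$ and $S_i-ES_i=z-Ez$. Every exponential tilt of a unit normal truncated to a half-line is a law of the same kind, with variance at most $1$. Hence $Ee^{\pm(z-Ez)}\le e^{1/2}$, and again $K=2$.

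The conditional covariance of $\theta$ given $z$ is $H^{-1}$, so $\Sigma\succeq H^{-1}$. The test function $e^\top\theta$ gives $\gamma\le e^\top H^{-1}e/e^\top\Sigma e$ for every vector $e\ne0$. ∎

### A.7 Proof of Theorem 3.3

Let $U=-\log\pi$, up to an additive constant. We use the following fact (Davidson and Szarek, 2001). For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt p+s)$ except with probability $2e^{-s^2/2}$.

There are at most $e^{0.06n}$ sets of $\lceil0.99n\rceil$ rows. Take $s=\sqrt n/2$ and $p\le n/25$. Except with exponentially small probability, $\|X\|\le3\sqrt n$ and every such set has Gram matrix at least $nI_p/16$. In particular, $\nabla^2U\preceq H\preceq10nI_p$.

Let $\mathcal B=\{\|\theta-\theta_0\|\le1\}$. For $\theta\in\mathcal B$, at most $n/100$ rows have $|x_i^\top\theta|>30(R+1)$. Hence $\nabla^2U\succeq cnI_p$ on $\mathcal B$, for some $c=c(R)>0$.

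The score of row $i$ at $\theta_0$ is $s_ix_i$, where $E(s_i\mid x_i)=0$ and $|s_i|\le1+|x_i^\top\theta_0|$. Its projections on unit vectors are centered and sub-exponential, with norm bounded in terms of $R$. Apply Bernstein's inequality on a $1/2$-net of the sphere of size at most $5^p$, and note that $\|\Omega_0\theta_0\|\le pR$. For $n\ge C_Rp$, this gives $\|\nabla U(\theta_0)\|\le cn/4$ except with exponentially small probability.

Put $\Delta=\theta-\theta_0$. On the boundary of $\mathcal B$, we have $U(\theta)-U(\theta_0)\ge cn/4$. Convexity gives $U(\theta)-U(\theta_0)\ge cn\|\Delta\|/4$ outside $\mathcal B$, so the posterior is proper. The upper Hessian bound gives

$$
\int e^{U(\theta_0)-U(\theta)}\,d\theta\ge(2n)^{-p/2}.
$$

For $cn\ge32$ and $\|\Delta\|\ge1$,

$$
\|\Delta\|^2e^{-cn\|\Delta\|/4}\le e^{-cn/8}\exp\Big\{-\frac{cn\|\Delta\|_1}{16\sqrt p}\Big\}.
$$

Integrating, and enlarging $C_R$ if necessary,

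$$
E_\pi\big[\|\Delta\|^2;\mathcal B^c\big]\le e^{-cn/8}\Big(\frac{32\sqrt{2p/n}}{c}\Big)^p\le e^{-cn/8}.
$$

By the Brascamp–Lieb inequality, the restriction of $\pi$ to $\mathcal B$ has covariance at most $I_p/(cn)$. Its mean lies in $\mathcal B$. Taking second moments of $\pi$ about that mean gives

$$
\Sigma\preceq\{(cn)^{-1}+4e^{-cn/8}\}I_p.
$$

Since $H\preceq10nI_p$, we obtain $\Sigma\preceq C_RH^{-1}$, where we may take $C_R\ge3$. The cost bounds follow from Theorems 2.3, 3.1 and 3.2 with $\kappa=C_R\le n$. ∎
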